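# The Price of Tuning the Infinite Push: Selecting the Regularization Parameter Costs $1/e$ at the Absolute Top of the List

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Infinite Push is a support vector algorithm for ranking as many positives as possible above every negative. In practice its regularization parameter is selected from the data. We ask what this selection costs when data are unlimited. With a universal kernel, each distribution has a sequence of parameter values along which the algorithm is consistent. Nevertheless, for Gaussian and rational quadratic kernels, every selection rule, including cross-validation, has worst-case asymptotic regret at least $1/e$. A simple randomized rule attains this constant. We also determine the exact trade-off between the regret on arbitrary problems and on problems with finitely many distinct negatives: a rule that is consistent on the latter has worst-case regret 1 on the former. The cost disappears if the solutions for different parameter values are clipped and averaged.

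**Keywords:** Ranking; Infinite Push; universal consistency; model selection; aggregation.

## 1 Introduction

In many ranking tasks only the head of the list is ever used, and a natural measure of success is the fraction of relevant objects that appear before the first irrelevant one. Agarwal's Infinite Push [2], a limiting form of Rudin's P-Norm Push [16], optimizes a regularized hinge relaxation of this measure over a reproducing kernel Hilbert space (RKHS). The experiments in [2] select the regularization parameter by cross-validation, and the paper leaves consistency open.

Later work has produced faster solvers [11, 12], shown that the linear version can return the zero function [1], and studied Bayes-optimal scorers for the P-Norm Push [13]. The known generalization bounds do not give a distribution-free way to set the parameter. The bound in [2] contains a term that depends on the unknown distribution, and the bound in [11] concerns ranking above most negatives rather than all of them. Experience with classification suggests that this should not matter in the limit: with a universal kernel, both a prescribed schedule and validation make support vector machines universally consistent [17].

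In this paper we ask: *what fraction of the positives does the Infinite Push lose, asymptotically, because its parameter must be chosen from the data?* For the Gaussian kernel, the minimax answer is exactly $1/e$. Write $W$ for the worst-case asymptotic regret of a selection rule, and $W_{\rm fin}$ for the same quantity over distributions with finitely supported negatives. We prove the following.

- For every universal kernel and every $c\in[1/e,1]$, some rule has $W\le c$ and $W_{\rm fin}\le c-1-\ln c$.
- A weighted average of clipped Infinite Push solutions is consistent for every distribution.
- For Gaussian and rational quadratic kernels, every rule has $W_{\rm fin}\ge W-1-\ln W$, and hence $W\ge1/e$. This is our main result. It still holds if the rule also selects the Gaussian bandwidth, subject to any fixed positive lower bound.
- The price depends on the kernel: it is zero for the Laplace kernel on an interval.

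Selection is known to converge more slowly than aggregation in other problems [9]; here it fails to converge at all. The closest phenomenon we know is in positive-only learning, where some improperly learnable concept classes have no consistent proper learner [4]. Our separation occurs along the regularization path of a standard algorithm, and we determine its exact size.

Section 2 sets up the problem. Sections 3 and 4 present the selection rule and the averaging algorithm. Section 5 gives the lower bound, whose proof is in Appendix A. Section 6 treats the Laplace kernel, and Section 7 lists open questions.

## 2 Preliminaries

Let $X$ be a compact metric space, and let $K$ be a continuous kernel on $X$ with $K(x,x)\le1$ and RKHS $\mathcal F$. The kernel is *universal* if $\mathcal F$ is dense in $C(X)$. The sample $S$ consists of independent points $x_1^+,\dots,x_m^+\sim\mathcal D_+$ and $x_1^-,\dots,x_n^-\sim\mathcal D_-$. Limits are taken as $n\to\infty$, where $m=m(n)\to\infty$ is an arbitrary fixed sequence.

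Put $\mathcal D=(\mathcal D_+,\mathcal D_-)$ and $N=\operatorname{supp}\mathcal D_-$. The risk of a continuous ranking function $f$ is
$$R_\infty(f;\mathcal D)=\mathcal D_+\{x: f(x)\le \max_N f\}.$$
This is the risk of [2, Eq. (5.21)], with ties counted as errors as in [11] so that constant functions are not optimal. Its minimum is $R^*=\mathcal D_+(N)$, attained by $\operatorname{dist}(\cdot,N)$. The *regret* of $f$ is
$$\operatorname{reg}(f)=R_\infty(f;\mathcal D)-R^*=\mathcal D_+\{x\notin N: f(x)\le\max_N f\}.\tag{2.1}$$

For $\lambda>0$, the Infinite Push returns the minimizer $f_\lambda\in\mathcal F$ of $R^{\rm H}(f;S)+\frac\lambda2\|f\|^2$, where
$$R^{\rm H}(f;S)=\frac1m\sum_{i=1}^m\Big(1+\max_j f(x_j^-)-f(x_i^+)\Big)_+ .\tag{2.2}$$
Let $u_\lambda=f_\lambda-\max_jf_\lambda(x_j^-)$. The subgradient optimality conditions (cf. [11, 12]) give
$$\lambda f_\lambda=\sum_i\alpha_iK(\cdot,x_i^+)-\sum_j\beta_jK(\cdot,x_j^-),\tag{2.3}$$
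with $0\le\alpha_i\le1/m$, $\beta_j\ge0$ and $\sum_i\alpha_i=\sum_j\beta_j$. Moreover, $\alpha_i=1/m$ if $u_\lambda(x_i^+)<1$, and $\beta_j=0$ if $u_\lambda(x_j^-)<0$.

Define $R^{\rm H}(f;\mathcal D)$, $\bar f_\lambda$ and $\bar u_\lambda$ in the same way, with $\mathcal D_+$ and $N$ in place of the sample. Comparison with $f=0$ shows that $\|f_\lambda\|^2$ and $\|\bar f_\lambda\|^2$ are at most $2/\lambda$. Set
$$A(\lambda)=R^{\rm H}(\bar f_\lambda;\mathcal D)+\tfrac\lambda2\|\bar f_\lambda\|^2-R^*,\qquad 
\Delta_n(\lambda)=\sup_{\|f\|^2\le2/\lambda}\big|R^{\rm H}(f;S)-R^{\rm H}(f;\mathcal D)\big|.$$

A *tuning rule* chooses $\hat\lambda>0$ as a measurable function of the sample and an independent random seed. Its worst-case asymptotic regrets are
$$W=\sup_{\mathcal D}\ \limsup_{n\to\infty}\mathbf E\operatorname{reg}(f_{\hat\lambda}),\qquad 
W_{\rm fin}=\sup_{\mathcal D:\,N\text{ finite}}\ \limsup_{n\to\infty}\mathbf E\operatorname{reg}(f_{\hat\lambda}).\tag{2.4}$$
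The distribution is fixed before $n\to\infty$, so $W=0$ means universal consistency.

LEMMA 2.1.

1. *We have $\operatorname{reg}(f)\le R^{\rm H}(f;\mathcal D)-R^*$. If $K$ is universal, then $A(\lambda)\to0$ as $\lambda\to0$.*
2. *For fixed $\lambda$, $\Delta_n(\lambda)\to0$ in probability. If $N$ is finite, then also $\Delta_n(m^{-1/2})\to0$ in probability.*
3. *For fixed $\lambda$, $\|u_\lambda-\bar u_\lambda\|_\infty\to0$ in probability.*
4. *If random continuous functions $g_n$ converge uniformly in probability to a fixed $g$, then $\limsup\mathbf E\operatorname{reg}(g_n)\le\operatorname{reg}(g)$.*

*Proof.* Both hinge risks are 2-Lipschitz in the supremum norm.

(1) The hinge loss dominates the error indicator. The hinge risk of $a\operatorname{dist}(\cdot,N)$ tends to $R^*$ as $a\to\infty$, and universality lets us approximate these functions in $\mathcal F$.

(2) For each $f$ we have $\max_jf(x_j^-)\to\max_Nf$, so the law of large numbers gives $R^{\rm H}(f;S)\to R^{\rm H}(f;\mathcal D)$. Balls of $\mathcal F$ are totally bounded in $C(X)$, so the convergence is uniform on each ball. If $N$ is finite, the negatives exhaust $N$ with probability tending to 1. On that event, $\Delta_n(\lambda)$ is at most the supremum of the empirical process indexed by the functions $(1+t-f)_+$ with $|t|,\|f\|\le\sqrt{2/\lambda}$. By symmetrization and contraction [3], this supremum has expectation $O((1+\lambda^{-1/2})/\sqrt m)$.

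(3) Strong convexity gives $\frac\lambda2\|f_\lambda-\bar f_\lambda\|^2\le2\Delta_n(\lambda)$. Also $\max_j\bar f_\lambda(x_j^-)\to\max_N\bar f_\lambda$.

(4) We have $\operatorname{reg}(g_n)\le\mathcal D_+\{x\notin N:g(x)\le\max_Ng+2\|g_n-g\|_\infty\}$. □

By part 4, ranking by the distance to the nearest training negative is universally consistent; this is the idea behind the support estimator of [8]. Thus the risk $R_\infty$ is not in itself an obstacle to learning.

## 3 An Optimal Tuning Rule

If we knew that more than a fraction $\theta$ of the positives could be placed at the top, we could decrease $\lambda$ until the training loss fell below $1-\theta$, as in Morozov's discrepancy principle [15]. When the target is feasible, $\hat\lambda$ stays bounded away from zero and the solution generalizes. When it is not, we have no guarantee.

A seller who posts a price $\theta$ to a buyer of unknown value is in the same position. We therefore draw the target at random, borrowing the minimax-regret pricing density $1/\theta$ of Bergemann and Schlag [5]. Throughout, $\lambda_k=2^{-k}$ and $k_{\max}=\lfloor\frac12\log_2m\rfloor$.

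> **Algorithm Random Target**
>
> **Inputs:** Sample $S$, kernel $K$, parameter $c\in[1/e,1]$.
>
> **Initialize:** Draw $\theta$ with density $1/\theta$ on $[c,1)$ and an atom of mass $1+\ln c$ at $1$.
>
> **For** $k=0$ to $k_{\max}$ **do:** Compute $f_{\lambda_k}$. Stop if $R^{\rm H}(f_{\lambda_k};S)<1-\theta$.
>
> **Output:** The last function computed.

THEOREM 3.1. (UPPER BOUND) *If $K$ is universal, then Random Target has $W\le c$ and $W_{\rm fin}\le c-1-\ln c$.*

*Proof.* Let $B=1-R^*$. Comparison with $\bar f_\lambda$ and Lemma 2.1 give
$$R^{\rm H}(f_\lambda;S)\le R^*+A(\lambda)+\Delta_n(\lambda),\qquad \operatorname{reg}(f_\lambda)\le R^{\rm H}(f_\lambda;S)-R^*+\Delta_n(\lambda).\tag{3.5}$$
Condition on $\theta$. If $\theta<B$, fix $k$ with $A(\lambda_k)<B-\theta$. With probability tending to 1, the target is met by step $k$, and the regret is then at most $B-\theta+\Delta_n(\lambda_k)$. If $\theta\ge B$, the regret is at most $B$. By the reverse Fatou lemma,
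$$\limsup\mathbf E\operatorname{reg}(f_{\hat\lambda})\le B-\mathbf E\big[\theta\,\mathbf 1_{(\theta<B)}\big]=B-(B-c)_+\le c.$$

If $N$ is finite, then $\Delta=\Delta_n(\lambda_{k_{\max}})\to0$ in probability. Whether or not the target is met, Eq. (3.5) bounds the regret by $\max\{1-\theta,A(\lambda_{k_{\max}})\}+2\Delta$. Finally, $\mathbf E[1-\theta]=c-1-\ln c$. □

## 4 Averaging Along the Regularization Path

The functions computed above already contain enough information for consistency, provided that we combine them.

> **Algorithm Path Average**
>
> **Inputs:** Sample $S$, kernel $K$.
>
> **For** $k=0$ to $k_{\max}$ **do:** Compute $u_{\lambda_k}$.
>
> **Output:** $F_S=\sum_{k=0}^{k_{\max}}2^{-k}\min\{1,(u_{\lambda_k})_+\}$.

THEOREM 4.1. (CONSISTENCY) *Let $K$ be universal. For every $\mathcal D$, we have $\mathbf E\operatorname{reg}(F_S)\to0$. There is also a deterministic sequence $k(n)$, depending on $\mathcal D$, with $\mathbf E\operatorname{reg}(f_{\lambda_{k(n)}})\to0$.*

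*Proof.* By Lemma 2.1(3) and summability of the weights, $F_S$ converges uniformly in probability to
$$F=\sum_{k\ge0}2^{-k}\min\{1,(\bar u_{\lambda_k})_+\}.$$
This function vanishes on $N$ and is positive wherever some $\bar u_{\lambda_k}$ is positive. Hence $\operatorname{reg}(F)\le\operatorname{reg}(\bar f_{\lambda_k})\le A(\lambda_k)$ for every $k$. So $\operatorname{reg}(F)=0$, and Lemma 2.1(4) proves the first claim.

The same lemma gives $\limsup\mathbf E\operatorname{reg}(f_{\lambda_k})\le A(\lambda_k)$ for each fixed $k$. Letting $k(n)\to\infty$ slowly enough proves the second claim. □

Thus $W$ measures only the cost of selecting $\lambda$ without knowing the distribution.

## 5 Lower Bound for All Tuning Rules

We consider two settings. The kernels in both are universal [14].

- **(G)** The Gaussian kernel $K(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. The rule may select both $\lambda>0$ and $\sigma\ge\sigma_0$ from the data, where $\sigma_0>0$ is fixed.
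- **(Q)** A fixed rational quadratic kernel $K(x,x')=(1+\|x-x'\|^2/\sigma^2)^{-\gamma}$, with $\sigma,\gamma>0$.

THEOREM 5.1. (LOWER BOUND) *Let $X$ be a compact subset of a Euclidean space containing a nondegenerate line segment. In setting (G) or (Q), every tuning rule has $W>0$ and*
$$W_{\rm fin}\ \ge\ W-1-\ln W.\tag{5.6}$$
*In particular, $W\ge1/e$, and $W_{\rm fin}=0$ implies $W=1$.*

The bound $W\ge1/e$ follows from Eq. (5.6) because $W_{\rm fin}\le W$. Together with Theorem 3.1, the theorem shows that the Pareto-optimal pairs $(W,W_{\rm fin})$ are exactly
$$(c,\ c-1-\ln c),\qquad 1/e\le c\le1.$$
The endpoint $c=1$ is the conventional schedule $\lambda\approx m^{-1/2}$. It is consistent whenever $N$ is finite. Yet there are distributions on which nearly all positives could be ranked at the top, while at infinitely many sample sizes this schedule places almost none there.

The proof, given in full in Appendix A, has two parts. The first is analytic. To win positives that are finely interleaved with negatives, $u_\lambda$ must have many zeros. We show that an Infinite Push solution with many zeros in a short interval has a much higher positive peak just outside it. A rare negative at that peak, not yet seen in training, outranks every positive in the interval.

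The second part builds one distribution against a given rule, adapting the locking sequences of inductive inference [6]. The positives are divided into blocks. If the rule keeps the number of zeros bounded, we interleave the next block too finely for it. If it lets the number grow, we add rare negatives at its peaks. Each block has its own spatial scale for these peaks, so later choices do not undo earlier ones. Balancing the two losses gives Eq. (5.6).

## 6 The Role of the Kernel

Theorem 5.1 does not extend to all universal kernels. The following counterexample uses the standard truncation argument for Dirichlet forms. A related contrast between Laplace and Gaussian kernels appears in support estimation [7].

PROPOSITION 6.1. *For $K(x,x')=e^{-|x-x'|}$ on $X=[0,1]$, every constant choice of $\lambda$ has $W=0$.*

*Proof.* Here $\mathcal F=H^1[0,1]$, with $\|f\|^2=\frac12\int(f')^2dx+\frac12\int f^2d\tau$, where $\tau$ is Lebesgue measure plus unit masses at $0$ and $1$. Hence
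$$\mathcal E(u):=\min_{t\in\mathbb R}\|u+t\|^2=\frac12\int(u')^2dx+\frac1{12}\iint(u(x)-u(y))^2\,d\tau(x)\,d\tau(y).$$
The function $\bar u_\lambda$ minimizes $\int(1-u)_+d\mathcal D_++\frac\lambda2\mathcal E(u)$ subject to $u\le0$ on $N$.

Let $g=\operatorname{dist}(\cdot,N)$ and $v=\max(\bar u_\lambda,\eta g)$, with $0<\eta<1$. Then $v$ is feasible. Comparing increments and derivatives pointwise gives $\mathcal E(v)\le\mathcal E(\bar u_\lambda)+\eta^2\mathcal E(g)$, while the loss decreases by at least $\eta\int_{\{\bar u_\lambda\le0\}}g\,d\mathcal D_+$. Letting $\eta\to0$ shows that this integral vanishes. Thus $\operatorname{reg}(\bar u_\lambda)=0$, and parts 3 and 4 of Lemma 2.1 finish the proof. □

## 7 Conclusion and Open Questions

For Gaussian and rational quadratic kernels, no way of selecting the regularization parameter makes the Infinite Push universally consistent. The best worst-case asymptotic regret is exactly $1/e$, whereas averaging the same solutions achieves zero.

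Three questions remain. First, our lower bound does not cover Gaussian bandwidths that tend to zero with the sample size. Second, we do not know the price for general Matérn kernels, or whether any kernel has a price strictly between $0$ and $1/e$. Finally, our hard distributions use extremely rare negatives and very large samples, and we have not tested whether averaging helps at practical sample sizes.

## A Proof of Theorem 5.1

### A.1 Normalization

All distributions will be supported on a short segment in $X$, which we identify with $[0,1]$. After shortening the segment and rescaling, we may assume $\sigma\ge1$ in (G) and $\sigma\ge40$ in (Q). By Eq. (2.3), we may regard $f=f_\lambda$ as an element, with the same norm, of the RKHS $\mathcal H$ of the same kernel on $\mathbb R$. Write $u=u_\lambda=f-t$, so that $|t|\le\|f\|$.

Merging repeated points in Eq. (2.3) gives $f=\sum_i\nu_iK(\cdot,\xi_i)$, with distinct $\xi_i\in[0,1]$ and $\sum_i\nu_i=0$. Let $s$ be the number of negative coefficients. Each of them sits at a training negative where $u$ vanishes. Also,
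$$\|f\|^2=\sum_i\nu_iu(\xi_i).\tag{A.1}$$
So if $f\ne0$, then $s\ge1$ and $u\not\equiv0$.

The function $u$ extends analytically to a neighborhood of $|z|\le18$, and is entire in (G). Put $M(r)=\max_{|z|\le r}|u(z)|$. Below, $C\ge1$ denotes a constant that may change from line to line. It is absolute in (G) and depends only on $\sigma,\gamma$ in (Q).

**Setting (G).** Let $\varphi(x)=e^{-x^2/2\sigma^2}$. The functions $x^j\varphi(x)/(\sigma^j\sqrt{j!})$, $j\ge0$, form an orthonormal basis of $\mathcal H$ [18]. The $j$th Taylor coefficient of $1/\varphi$ is at most $\sigma^{-j}/\sqrt{j!}$, since $(2i)!\le4^i(i!)^2$. Therefore
$$u/\varphi=\sum_jg_jz^j,\qquad |g_j|\le\frac{2\|f\|}{\sigma^j\sqrt{j!}},\qquad M(3\sigma)\le C\|f\|.\tag{A.2}$$

**Setting (Q).** The spectral density $\mu$ of the kernel is a constant multiple of $|\xi|^{\gamma-1/2}\mathsf K_{\gamma-1/2}(\sigma|\xi|)$, where $\mathsf K$ is the modified Bessel function. It is integrable, bounded below on bounded sets, and of order $|\xi|^{\gamma-1}e^{-\sigma|\xi|}$ at infinity. Thus $\int e^{36|\xi|}\mu<\infty$ and $1/\mu(\xi)\le Ce^{2\sigma|\xi|}$. The squared norm of $\psi\in\mathcal H$ is a constant multiple of $\int|\hat\psi|^2/\mu$. With $\varphi_l(x)=(x^2+4\sigma^2)^{-l-1}$, we obtain
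$$M(18)\le C\|f\|,\qquad \|x^j\varphi_l\|\le C\quad(0\le j\le2l).\tag{A.3}$$
The first bound follows from Fourier inversion and Cauchy–Schwarz. For the second, note that $|z^j\varphi_l(z)|\le((\operatorname{Re}z)^2+\sigma^2)^{-1}$ when $|\operatorname{Im}z|\le\sigma$, and apply Plancherel's theorem on the lines $\operatorname{Im}z=\pm\sigma$.

### A.2 Growth of Infinite Push solutions

The first lemma uses a Hermite majorant, as in the classical Chebyshev–Markov–Stieltjes inequalities [10].

LEMMA A.1. *If $f\neq0$, then $M(9r)\le C^sM(r)$ for all $0<r\le2$.*

*Proof.* In (Q), take $\varphi=\varphi_s$. In both settings, let $G=u/\varphi$ and $a=\max_{|z|\le2}|G(z)|$, so that $a\le C^sM(2)$.

Let $\eta_1,\dots,\eta_{2s}$ list twice each point $\xi_i$ with $\nu_i<0$. By Cauchy's formula on $|z|=2$, every divided difference of $G$ with nodes in $[0,1]$ has modulus at most $2a$. Define
$$P(x)=\sum_{l=0}^{2s-1}G[\eta_1,\dots,\eta_{l+1}]\prod_{i\le l}(x-\eta_i)+2a\prod_{i\le2s}(x-\eta_i).$$
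The last product is a square. Newton's interpolation formula therefore gives $P\ge G$ on $[0,1]$, with equality at each $\eta_i$. The absolute values of the coefficients of $P$ sum to at most $2a\sum_{l\le2s}2^l\le4^{s+1}a$. By Eq. (A.1),
$$\|f\|^2\le\sum_i\nu_i(\varphi P)(\xi_i)=\langle f,\varphi P\rangle,\qquad\text{so}\qquad \|f\|\le4^{s+1}a\max_{j\le2s}\|x^j\varphi\|.$$

In (Q), Eq. (A.3) now gives $M(18)\le C^sM(2)$. In (G), we get $\|f\|\le4^{s+1}a\,\sigma^{2s}\sqrt{(2s)!}$. Since $\sigma\ge1$, Eq. (A.2) yields
$$|g_j|\le\frac{2\cdot4^{s+1}a}{\sqrt{(j-2s)!}}\qquad(j\ge2s).$$
For $j<2s$, Cauchy's estimate gives $|g_j|\le a$. Summing the series on $|z|\le18$ again gives $M(18)\le C^sM(2)$.

By Hadamard's three circles theorem, $\log M(r)$ is convex in $\log r$. Hence $M(9r)/M(r)\le M(18)/M(2)$. □

LEMMA A.2. *There are an integer $\kappa\ge1$ and a number $\rho\in(0,1/2)$, depending only on the constant in Lemma A.1, with the following property. Suppose that $f\ne0$, that $0<r\le1$, and that $u$ has $Z\ge s/2$ distinct zeros in $[0,\rho r]$. Then on some interval $J\subset[0,r]$ of length $r/(2\kappa s)$,*
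$$|u|\ge2^{Z-1}\max_{[0,\rho r]}|u|.$$

*Proof.* Choose $\kappa$ with $4^\kappa\ge3C$. Put $d=\kappa s$ and $U(z)=u(rz)$. For $1\le i\le d$, let $x_i$ minimize $|U|$ on $[\frac{2i-2}{2d},\frac{2i-1}{2d}]$. Then $|x_i-x_j|\ge|i-j|/(2d)$. On $|z|\le1$, the moduli of the Lagrange basis polynomials for these nodes therefore sum to at most
$$\sum_{i=1}^d\frac{(4d)^{d-1}}{(i-1)!\,(d-i)!}=\frac{(8d)^{d-1}}{(d-1)!}\le(8e)^d.$$
By Hermite's contour formula on $|z|=9$ and Lemma A.1, the interpolation error for $U$ on $|z|\le1$ is at most $\frac98\,4^{-d}M(9r)\le\frac12M(r)$. So for some $i$,
$$|U(x_i)|\ge\tfrac12(8e)^{-d}M(r)\ge\tfrac12(8e)^{-2\kappa Z}M(r).$$
By the choice of $x_i$, this bound holds throughout the $i$th interval.

For $x,y\in[0,\rho]$, the Blaschke factor $(x-y)/(1-xy)$ has modulus at most $2\rho$. Dividing $U$ by the factors of its $Z$ zeros and applying the maximum principle gives $\max_{[0,\rho]}|U|\le(2\rho)^ZM(r)$. Take $\rho=\frac14(8e)^{-2\kappa}$. □

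The next lemma will determine the sign of $u$ on $J$.

LEMMA A.3. *For $\epsilon,\delta\in(0,1)$, there is a number $Z_*$, independent of $\lambda$, of the sample and, in (G), of $\sigma$, with the following property. Suppose that at least $\epsilon m/2$ positives equal $0$, that no negative lies in $[0,\delta)$, and that $f\ne0$. If $u$ has $Z\ge Z_*$ distinct zeros in $[0,1]$, then $u(0)\ge1$.*

*Proof.* Choose $l$ with $(1-\delta)^l\le\epsilon/4$. Let $\psi(x)=(1-x)^l\varphi(x)/\varphi(0)$, where $\varphi=\varphi_l$ in (Q). Put $R=\sigma$ in (G) and $R=1$ in (Q). Then $M(3R)\le C\|f\|$, and $\|\psi\|\le C_lR^l$ for a constant $C_l$ that also depends on $l$.

Suppose $u(0)<1$. Then $\alpha_i=1/m$ for every positive at $0$. We have $\psi(0)=1$ and $0\le\psi(x)\le(1-x)^l$ on $[0,1]$. Hence Eq. (2.3) gives $\lambda\langle f,\psi\rangle\ge\epsilon/2-\epsilon/4$.

On the other hand, Eq. (2.3) also gives
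$$\lambda\|f\|^2=\sum_i\alpha_iu(x_i^+)\le\max_{[0,1]}|u|\le\frac{M(3R)}{(3R-1)^Z}\le C\|f\|(2R)^{-Z}.$$
For the second inequality, divide $u$ by the monic polynomial with the given $Z$ zeros and apply the maximum principle. It follows that
$$\epsilon/4\le\lambda\|f\|\,\|\psi\|\le CC_l\,2^{-Z}R^{\,l-Z}.$$
Since $R\ge1$, this fails for all sufficiently large $Z$. □

### A.3 The distributions

Fix a tuning rule, an integer $L\ge2$, and $\epsilon\in(0,1/4)$. Put $r_b=\rho^b$ for $0\le b\le L$, and $\delta=r_L/2$. Divide $[\delta,2\delta)$ into equal intervals $I_1,\dots,I_L$, called *blocks*. Let
$$\mathcal D_+=(1-2\epsilon)\operatorname{Unif}[\delta,2\delta]+\epsilon\operatorname{Unif}[0,1]+\epsilon\operatorname{Dirac}(0).$$

Only the negative distribution will vary. Enumerate the rationals in $[\delta,1)$ as $y_1,y_2,\dots$, and set
$$q_j=\frac{2^{-j-1}}{\max\big(\{1\}\cup\{n:m(n)\le j^4\}\big)}.$$
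A finite or infinite binary word *selects* $y_j$ if its $j$th digit is 1. For an infinite word $\omega$, let $\mathcal D_-^\omega$ put mass $q_j$ on each selected $y_j$, and the remaining mass on the point $1$.

Write $\mathbf P_{\omega,n}$ for the joint law of the sample and the rule's seed. If $\omega$ and $\omega'$ agree in their first $\ell$ digits, then
$$d_{\rm TV}(\mathbf P_{\omega,n},\mathbf P_{\omega',n})\le n\sum_{j>\ell}q_j.\tag{A.4}$$

Call a sample *good* if both of the following hold:

- it contains at most $2m^{1/4}$ distinct negatives;
- the fraction of positives in every interval, including singletons, is within $m^{-1/3}$ of the $\mathcal D_+$-probability of that interval.

The sample is good with probability tending to 1, uniformly in $\omega$. The first condition follows from $nq_j\le2^{-j-1}$ for $j\ge m^{1/4}$, and the second from the Dvoretzky–Kiefer–Wolfowitz inequality.

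From now on, $f$ and $u$ are the functions produced by the rule. For $1\le b\le L$, let $Z_b$ be the number of distinct zeros of $u$ in $[0,r_b]$, with $Z_b=0$ if $f=0$. Thus $Z_1\ge\dots\ge Z_L$. We say that there is a *$b$-peak* if $u>\max_{[0,r_b]}u$ throughout some subinterval of $(r_b,r_{b-1}]$ of length $r_{b-1}/(2\kappa n)$.

LEMMA A.4. *There is a number $z_*$, independent of $\omega$, with the following property. Suppose that the sample is good, that $n\ge z_*$ and $Z_b\ge z_*$, and that at most $Z_b$ distinct training negatives lie outside $[0,r_b]$. Then there is a $b$-peak.*

*Proof.* Negative coefficients occur only at training negatives where $u=0$, so $s\le2Z_b$. Also $s\le\min\{n,2m^{1/4}\}$. Apply Lemma A.2 with $r=r_{b-1}$. The resulting interval $J$ has length at least $r_L/(4\kappa m^{1/4})$. For large $n$, the fraction of positives in $J$ is therefore at least
$$\epsilon|J|/2\ge\epsilon r_L/(8\kappa Z_b).$$

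For large $z_*$, Lemma A.3 gives $u(0)\ge1$, so $|u|\ge2^{Z_b-1}$ on $J$. If $u$ were negative on $J$, then for large $z_*$ we would have
$$R^{\rm H}(f;S)\ge2^{Z_b-1}\frac{\epsilon r_L}{8\kappa Z_b}>1=R^{\rm H}(0;S),$$
contradicting optimality. Hence $u\ge2^{Z_b-1}\max_{[0,r_b]}|u|>\max_{[0,r_b]}u$ on $J$. This also shows that $J\subset(r_b,r_{b-1}]$. □

### A.4 Adding rare negatives

For $V\subset[0,1]$, a *$V$-extension* of a finite word $w$ is a word that begins with $w$ and selects no further points outside $V$. Define
$$V_b=[0,r_b]\setminus(I_1\cup\dots\cup I_b),\qquad V_b^+=V_b\cup(r_b,r_{b-1}].$$
For every $i>b$, both $V_i^+$ and $I_i$ are subsets of $V_b$.

The following quantity measures the probability with which the rule can be driven to use arbitrarily many zeros:
$$p_b(w)=\inf_{z\in\mathbb N}\ \sup\big\{\mathbf P_{\omega,n}(Z_b>z):\ n\ge z,\ \omega\text{ an infinite }V_b\text{-extension of }w\big\}.$$

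LEMMA A.5. *Suppose that $p_b(v)\ge\pi$ for every finite $V_b^+$-extension $v$ of $w$. Then there are an infinite $V_b^+$-extension $\omega$ of $w$, sample sizes $n_h\to\infty$, and events $E_h$ with $\mathbf P_{\omega,n_h}(E_h)\ge\pi-3/h$, such that on $E_h$,*
$$Z_b>h\qquad\text{and}\qquad\max_{\operatorname{supp}\mathcal D_-^\omega}f>\max_{[0,r_b]}f.$$

*Proof.* We construct nested finite $V_b^+$-extensions $v_1=w,v_2,\dots$ of $w$.

Given $v_h$, choose an integer $z\ge\max\{h,z_*,|v_h|+1\}$, where $|v_h|$ is the length of $v_h$. Take it so large that the sample is good with probability at least $1-1/h$ for all $n\ge z$ and all words. Since $p_b(v_h)\ge\pi$, there are $n_h\ge z$ and an infinite $V_b$-extension $\omega'$ of $v_h$ with
$$\mathbf P_{\omega',n_h}(Z_b>z)\ge\pi-1/h.$$
Under $\omega'$, at most $|v_h|+1\le z$ distinct negatives lie outside $[0,r_b]$. Let $E_h$ be the event, at sample size $n_h$, that $Z_b>h$ and there is a $b$-peak. This event depends only on the rule's output, and Lemma A.4 gives $\mathbf P_{\omega',n_h}(E_h)\ge\pi-2/h$.

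Take a prefix of $\omega'$, longer than $v_h$, for which the bound in Eq. (A.4) is at most $1/h$ at sample size $n_h$. Append finitely many digits that select points of $(r_b,r_{b-1}]$, including one in each of its subintervals of length $r_{b-1}/(2\kappa n_h)$. This is possible because the remaining $y_j$ are dense in $[\delta,1]$. Call the result $v_{h+1}$.

Let $\omega$ be the limit of these words. Eq. (A.4) gives the stated probability. On $E_h$, one of the points selected by $v_{h+1}$ lies in the peak, which gives the last inequality. □

### A.5 Completing the proof

We define finite words $w_b'$ and $w_b$, and numbers $\pi_b$ and $z_b$, for $b=1,\dots,L$. Start with $w_1'$ empty. Given $w_b'$, put
$$\pi_b=\inf\{p_b(v):v\text{ a finite }V_b^+\text{-extension of }w_b'\}.$$
Choose a finite $V_b^+$-extension $w_b$ of $w_b'$, and an integer $z_b$, such that
$$\mathbf P_{\omega,n}(Z_b>z_b)\le\pi_b+\epsilon\quad\text{for all }n\ge z_b\text{ and all infinite }V_b\text{-extensions }\omega\text{ of }w_b.\tag{A.5}$$
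If $b<L$, let $w_{b+1}'$ be a finite $I_{b+1}$-extension of $w_b$ that selects a point in every subinterval of $I_{b+1}$ of length $\epsilon|I_{b+1}|/(z_b+1)$.

Call a block *lost* if $f>\max_Nf$ on at most an $\epsilon$ fraction of its length. Suppose that $\omega$ selects only finitely many points in $I_1\cup\dots\cup I_b$. Then $N$ meets these blocks in a finite set, so each lost block among them contributes at least $(1-2\epsilon)(1-\epsilon)/L$ to Eq. (2.1). Therefore
$$\mathbf E\operatorname{reg}(f)\ge\frac1L\sum_{i=1}^b\mathbf P_{\omega,n}(I_i\text{ is lost})-3\epsilon.\tag{A.6}$$

**Loss from too few zeros.** Let $\omega$ be any infinite $V_b^+$-extension of $w_b'$, so that Eq. (A.6) applies. For $2\le i\le b$, let $F_i$ be the event that $Z_{i-1}\le z_{i-1}$ and that all points selected by $w_i'$ occur as training negatives. The word $\omega$ is a $V_{i-1}$-extension of $w_{i-1}$, so Eq. (A.5) gives
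$$\mathbf P_{\omega,n}(F_i)\ge1-\pi_{i-1}-\epsilon-o(1).\tag{A.7}$$

On $F_i$, the set $\{u>0\}\cap I_i$ is a union of at most $z_{i-1}+1$ intervals. None of them contains a training negative, so their total length is at most $\epsilon|I_i|$. Since $f>\max_Nf$ implies $u>0$, the block $I_i$ is lost on $F_i$.

Put $U_b=\frac1L\sum_{i=1}^{b-1}(1-\pi_i)$. Take $b=L$, and let $\omega$ be $w_L'$ followed by zeros. Its negative distribution has finite support, so Eqs. (A.6) and (A.7) give
$$W_{\rm fin}+4\epsilon\ge U_L.\tag{A.8}$$

**Loss from too many zeros.** For each $b$, apply Lemma A.5 with $w=w_b'$ and $\pi=\pi_b$. On $E_h$ every block is lost, because all blocks lie in $[0,r_b]$. For large $h$, the event $E_h$ is disjoint from each $F_i$ with $2\le i\le b$, since $Z_{i-1}\ge Z_b>h$ on $E_h$. We may therefore add their probabilities in Eq. (A.6). Letting $h\to\infty$ gives
$$W+4\epsilon\ge U_b+\frac bL\pi_b\qquad(1\le b\le L).\tag{A.9}$$

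**Combining the two losses.** Let $T_b=W+4\epsilon-U_b$. By Eq. (A.9), $\pi_b/L\le T_b/b$. Thus for $b<L$,
$$T_{b+1}=T_b-\frac{1-\pi_b}L\le\frac{b+1}b\,T_b-\frac1L,\qquad\text{that is,}\qquad\frac{T_{b+1}}{b+1}\le\frac{T_b}b-\frac1{L(b+1)}.$$
We have $T_b\le W+4\epsilon$, and Eq. (A.8) gives $T_L\ge W-W_{\rm fin}$. Summing from $b$ to $L-1$ and multiplying by $L$ yields
$$W-W_{\rm fin}\le\frac Lb(W+4\epsilon)-\sum_{i=b+1}^L\frac1i.$$

The quantities $W$ and $W_{\rm fin}$ do not depend on $\epsilon$ or $L$. Let $\epsilon\to0$, and then let $L\to\infty$ with $b/L\to x\in(0,1]$. We obtain
$$W-W_{\rm fin}\le W/x+\ln x.$$
If $W=0$, then $W_{\rm fin}=0$ and this fails for $x<1$. So $W>0$, and taking $x=W$ gives Eq. (5.6). □
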